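# How Much Symmetry Does Fair Division Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which compact convex feasible sets guarantee a fair and efficient allocation for all continuous concave utilities. Invariance to permutations of agents is known to suffice for envy-freeness and weak efficiency. First, I replace it with a weaker condition, *gradual invariance*, which allows agents of unequal sizes and some constraints that single out an agent. Under this condition, some envy-free allocation is a limit of Pareto efficient allocations. The condition is also necessary if the problem contains as many goods in fixed supply as there are agents, tradable in small amounts around equal division. When it fails in such a problem, there are linear utilities, of unrestricted sign, for which every envy-free allocation is strictly dominated. Second, I consider any fairness criterion that gives each agent a lower hemicontinuous set of bundles to compare with her own. For polytopes, and other feasible sets with open coordinate projections, I characterize when it can always be met at a limit of efficient allocations. Necessity here uses satiated preferences. Third, I apply this characterization to linear technologies, to strengthenings of envy-freeness, and to constrained assignment.

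## 1. Introduction

A planner usually fixes the constraints of an allocation problem before learning what the participants want. She sets quotas, rules out some assignments, and respects a technology. She would like to know whether these choices leave room for an allocation that is both fair and efficient, whatever the preferences turn out to be.

Vakarova [2026] gives a general sufficient condition. If a compact convex feasible set is unchanged when agents are relabeled, then every profile of continuous concave utilities admits an envy-free and weakly efficient allocation. She also shows by example that the symmetry assumption cannot simply be dropped. Many problems lie between the theorem and the example. An incumbent faces an ownership cap, a group of firms shares a quota, or some boats deplete a fishery faster than others. Which of these asymmetries destroy the guarantee?

The first result gives a test. Take a linear constraint that all feasible allocations satisfy, and a feasible allocation at which it binds. The test requires that permuting the bundles of that allocation never violates *that constraint*. The permuted allocation may violate other constraints. I call this property gradual invariance, and define it also for agents of different sizes.

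Gradual invariance always suffices for existence. It is necessary whenever the $n$ agents share $n$ goods in fixed supply that can be traded a little around equal division. The rest of the problem is arbitrary and may be infinite-dimensional. Necessity holds already for linear utilities, with goods and bads allowed, and for weak efficiency.

The test is easy to apply. Suppose that at least $n$ goods are divided, and that a single cap, slack at equal division, limits holdings of one of them. A cap on one agent preserves the guarantee exactly when it is at least half of the supply. A cap on a proper group of two or more agents destroys it, even at 99 percent of the supply.

The second result dispenses with the tradable goods and goes beyond envy. Many fairness criteria give each agent a set of bundles, her *claims*, that she must not prefer to her own. On a polytope, a lower hemicontinuous system of claims is compatible with efficiency exactly when the following holds. Whenever each member of a group presses a claim, some members can be moved toward their claims while the other members keep their bundles. The counterexamples behind necessity use satiated concave utilities, and they rule out Pareto efficiency and its limits rather than weak efficiency.

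Part I treats envy-freeness, Part II general criteria, and Part III applications. Appendix A contains the proof of the second theorem.

## 2. Literature Review

### 2.1 Symmetric problems

Varian [1974] observed that, at an efficient allocation of an exchange economy, somebody envies no one. Hylland and Zeckhauser [1979] obtained envy-free and efficient lotteries for assignment problems. Cole and Tao [2021] extended this to every finite permutation-invariant set of allocations. Vakarova [2026], the closest work, treats compact convex permutation-invariant sets and obtains weak efficiency. Echenique, Erlanson and Vakarova [2026] construct efficient and approximately envy-free allocations in combinatorial assignment. Becker, Brandt and Rammohan [2026] do so for random assignment beyond expected utility. These are sufficiency results.

### 2.2 Asymmetric problems

Pazner and Schmeidler [1974] showed that unequal skills can destroy existence, and Piketty [1994] restored it by restricting preferences. Another response is to weaken envy-freeness to fit the constraints, as in Echenique, Miralles and Zhang [2021] and Barman, Caragiannis and Shyam [2026]. Kamada and Kojima [2024] characterize the constraints that guarantee a student-optimal fair matching, with fairness defined by priorities. I know of no earlier characterization for envy-freeness and efficiency on general convex feasible sets.

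### 2.3 Techniques

Several ingredients are borrowed. The fixed point on a truncated simplex of welfare weights follows Cole and Tao [2021] and Echenique, Erlanson and Vakarova [2026]. The use of a stationary distribution follows Hart and Schmeidler [1989]. Adding up envy inequalities so that money cancels is familiar from Aragones [1995] and Halpern and Shah [2019]. Lemma 4.1 is a linear relative of the invariance theorem of Nagumo [1942]. Envy toward mixtures of bundles goes back to Kolm [1973]; see also Zhou [1992].

# Part I. Envy-Freeness

## 3. Characterization theorem

**Feasible allocations.** The agents are $N=\{1,\dots,n\}$, with $n\ge2$. The consumption set $X$ is a compact, convex, metrizable subset of a Hausdorff locally convex space $E$. The feasible set $A\subseteq X^n$ is nonempty, compact and convex. All linear and affine maps below are continuous.

**Preferences.** A *profile* consists of continuous concave functions $U_i:X\to\mathbb R$. Monotonicity is not assumed. A profile is *linear* if each $U_i$ is linear, and *piecewise linear* if each $U_i$ is a minimum of finitely many affine functions.

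**Definitions.** An allocation $a$ is **envy-free** if $U_i(a_i)\ge U_i(a_j)$ for all $i,j$. It is **mixture envy-free** if $U_i(a_i)\ge U_i(x)$ for all $i$ and all $x\in\operatorname{co}\{a_1,\dots,a_n\}$.

A feasible allocation is **Pareto efficient** if no feasible allocation is weakly better for everyone and strictly better for someone. It is **weakly efficient** if none is strictly better for everyone. It is **limit efficient** if it is a limit of Pareto efficient allocations. The weakly efficient set is closed, so limit efficiency lies between the other two notions.

**Sizes.** Fix $w\in\mathbb R^n$ with $w_i>0$ and $\sum_iw_i=1$. A **reshuffle** is a nonnegative $n\times n$ matrix $P$ whose rows sum to one and which satisfies $w^\top P=w^\top$. It acts on $X^n$ by $(Pa)_i=\sum_jP_{ij}a_j$, and it preserves $\sum_iw_ia_i$. With equal sizes, the reshuffles are the convex combinations of permutation matrices, by the Birkhoff–von Neumann theorem.

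**Definition 3.1.** $A$ is **gradually invariant** for $w$ if, for every $a\in A$, every reshuffle $P$ and every $\varepsilon\in(0,1)$,
$$R_\varepsilon a:=(1-\varepsilon)\sum_{k\ge0}\varepsilon^kP^ka\in A .$$

Thus the bundles are reshuffled a geometrically distributed number of times, and only the average outcome must be feasible. Permutation-invariant convex sets are gradually invariant for equal sizes.

**Assumption 3.2 (Tradable goods).** There are a linear map $q:E\to\mathbb R^n$, a vector $\omega\in\mathbb R^n$ and $r>0$ such that:

1. $\sum_iw_iq(a_i)=\omega$ for every $a\in A$;
2. if $y_1,\dots,y_n\in\mathbb R^n$ satisfy $\sum_iw_iy_i=\omega$ and $\|y_i-\omega\|_2\le r$ for all $i$, then some $a\in A$ has $q(a_i)=y_i$ for all $i$.

The map $q$ records the quantities of $n$ goods whose supply per head is $\omega$. A small trade in these goods may require arbitrary changes in the rest of the allocation.

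**Theorem 3.3.**

(a) *If $A$ is gradually invariant for some $w$, then every profile admits a mixture envy-free and limit efficient allocation.*

(b) *If Assumption 3.2 holds for $w$ and $A$ is not gradually invariant for $w$, then some linear profile admits no envy-free and weakly efficient allocation.*

Under Assumption 3.2, therefore, existence for all linear profiles, existence for all concave profiles, and gradual invariance are equivalent.

*Remark 3.4.* If $A$ is a polytope and the profile is piecewise linear, limit efficiency is Pareto efficiency. Indeed, the set
$$\{v\in\mathbb R^n:\text{some }a\in A\text{ has }v_i\le U_i(a_i)\text{ for all }i\}$$
is a polyhedron. If a relative interior point of a face is undominated, so is the whole face. The undominated points are thus a finite union of faces, and form a closed set.

## 4. Discussion of the assumptions in Theorem 3.3

### 4.1 The test of binding constraints

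**Lemma 4.1.** *$A$ is gradually invariant if and only if, whenever $a$ maximizes a linear functional $\ell:E^n\to\mathbb R$ over $A$,*
$$\ell(Pa)\le\ell(a)\qquad\text{for every reshuffle }P.\tag{1}$$

*Proof.* We have $\ell(R_\varepsilon a)=\ell(a)+\varepsilon(\ell(Pa)-\ell(a))+O(\varepsilon^2)$, so gradual invariance implies (1).

Conversely, assume (1) for all functionals, and fix $P$, $\varepsilon$ and $\ell$. Let $a$ maximize $m=\ell\circ R_\varepsilon$ over $A$. Since $R_\varepsilon(I-\varepsilon P)=(1-\varepsilon)I$, condition (1) for $m$ gives
$$(1-\varepsilon)\ell(a)=m(a)-\varepsilon m(Pa)\ge(1-\varepsilon)m(a).$$
Hence $\max_A\ell\circ R_\varepsilon\le\max_A\ell$ for every $\ell$. By separation, $R_\varepsilon A\subseteq A$. □

Condition (1) is linear in $P$, so with equal sizes only permutations need checking. It holds at $a$ whenever $a+\delta(Pa-a)\in A$ for some $\delta>0$.

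### 4.2 Feasible allocations with divisibles

There are $d\ge n$ goods in unit supply, all fully allocated, and $X=[0,1]^d$. A group $H$, with $\emptyset\ne H\ne N$, may hold at most $\alpha$ of good 1 in total, where $|H|/n<\alpha<1$.

**Corollary 4.2.** *Every linear profile admits an envy-free and weakly efficient allocation if and only if $|H|=1$ and $\alpha\ge1/2$.*

*Proof.* The cap is slack at equal division, so Assumption 3.2 holds with equal sizes.

Suppose $|H|=1$ and $\alpha\ge1/2$. When the cap binds, no other agent holds more than $\alpha$, so every permutation is feasible. When it is slack, a small step toward any permutation is feasible. Thus (1) holds.

Otherwise, give $\alpha$ of good 1 to one member of $H$ and $1-\alpha$ to an outsider. The cap binds. If $|H|=1$, then $\alpha<1/2$, and exchanging these two bundles violates the cap. If $|H|\ge2$, exchanging the outsider's bundle with that of a second member violates it. Thus (1) fails. Apply Theorem 3.3. □

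### 4.3 Feasible allocations with indivisibles

Let $Z$ be a nonempty set of ordered partitions $(z_1,\dots,z_n)$ of a finite set of goods, with empty bundles allowed. Let $X$ be the set of lotteries over bundles, and $A$ the set of profiles of marginals of lotteries over $Z$. Linear profiles are expected-utility profiles. Assumption 3.2 holds with equal sizes if, for some $n$ goods, all assignment probabilities close to uniform can be implemented.

**Corollary 4.3.** *Under Assumption 3.2 with equal sizes, every expected-utility profile admits an envy-free and weakly efficient lottery if and only if $Z$ is permutation invariant.*

*Proof.* Sufficiency follows from Theorem 3.3(a). If $Z$ is not invariant, some $z\in Z$ becomes infeasible when two bundles $z_i\ne z_j$ are exchanged. Put $v_k(z_k)=0$ for all $k$, put $v_i(z_j)=v_j(z_i)=1$, and let all other values be $-2$.

In a partition with positive total value, every $k\ne i,j$ holds $z_k$, and $i,j$ hold bundles from $\{z_i,z_j\}$. The only such partition is the infeasible exchange. So $z$ maximizes total value over $A$, the exchange raises that value, and (1) fails. Apply Theorem 3.3(b). □

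On this class of problems, the symmetry assumption of Cole and Tao [2021] cannot be weakened at all.

### 4.4 Dynamic problems

In the fishery of Vakarova [2026, Section 14.2], all harvesters affect the stock equally. Suppose instead that harvests $a_{i,t}\in[0,\bar x]$ reduce the stock by $\sum_ic_ia_{i,t}$, with arbitrary $c_i>0$. The stock constraints then depend only on the stream $\sum_ic_ia_i$. Reshuffles for $w$ proportional to $c$ preserve this stream. Hence Theorem 3.3(a) applies to the infinite-horizon problem whenever it is feasible.

## 5. Outline of the Argument

For sufficiency, I search over welfare weights. Varian's argument needs a cycle of envious agents to be able to exchange their bundles. With concave utilities, it is enough that they can begin the exchange, because the gain is of first order and the error is of second order.

For necessity, consider three agents who divide one unit each of goods $x$ and $m$, subject to $x_1\le0.4$. Let
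$$U_1=10m+2x,\qquad U_2=10m+x,\qquad U_3=10m .$$
Adding the no-envy inequalities between agents 1 and 2 cancels $m$ and gives $x_2\le x_1$. Thus $x_3\ge0.2$. Agent 2 holds some $m$, since otherwise she would envy the agent who holds the most. She can therefore buy a little $x$ from agent 3 and pay both other agents, making everyone better off.

A general problem has no designated money. The proof builds one by combining the $n$ tradable goods so that all bundles of a chosen optimum are worth the same. Every agent then receives a large common taste for this combination.

## 6. Ingredients of the Existence Proof

Let $\Delta$ be the simplex of welfare weights, and write $W_\lambda(a)=\sum_i\lambda_iU_i(a_i)$.

### 6.1 The search over weights

**Lemma 6.1.** *Let $O_1,\dots,O_n$ be open subsets of $A$. At least one of the following holds:*

1. *some limit efficient allocation belongs to no $O_i$;*
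2. *for some $\lambda\in\Delta$, a maximizer of $W_\lambda$ over $A$ belongs to every $O_i$ with $\lambda_i>0$.*

*Proof.* Since $A$ is metrizable, there are continuous functions $g_i\ge0$ that are positive exactly on $O_i$. For $0<\rho<1/n$, let $\Delta_\rho=\{\lambda\in\Delta:\lambda_i\ge\rho\text{ for all }i\}$. The correspondence
$$(\lambda,a)\mapsto\Big(\arg\max_{\lambda'\in\Delta_\rho}\sum_i\lambda'_ig_i(a)\Big)\times\Big(\arg\max_{b\in A}W_\lambda(b)\Big)$$
on the compact convex set $\Delta_\rho\times A$ has a closed graph and nonempty convex values. It therefore has a fixed point $(\lambda^\rho,a^\rho)$ [Glicksberg, 1952].

The allocation $a^\rho$ is Pareto efficient, and $\lambda_i^\rho=\rho$ unless $g_i(a^\rho)=\max_jg_j(a^\rho)$. Take a subsequential limit $(\lambda,a)$ as $\rho\to0$. Then $a$ is limit efficient and maximizes $W_\lambda$. Moreover, $\lambda_i>0$ implies $g_i(a)=\max_jg_j(a)$. The first alternative holds if this maximum is zero, and the second holds otherwise. □

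### 6.2 The Lucky Lemma under gradual invariance

The next statement extends what Vakarova [2026] calls the Lucky Lemma.

**Lemma 6.2.** *Let $A$ be gradually invariant, and let $a$ maximize $W_\lambda$ over $A$. Then some agent with $\lambda_i>0$ weakly prefers $a_i$ to every bundle in $\operatorname{co}\{a_1,\dots,a_n\}$.*

*Proof.* Let $S=\{i:\lambda_i>0\}$. Suppose each $i\in S$ strictly prefers a mixture $x_i=\sum_jQ_{ij}a_j$. Fix $k\in S$, and complete $Q$ to a stochastic matrix by setting $Q_{jk}=1$ for $j\notin S$. Let $\nu$ be a stationary distribution of $Q$. Since $\nu_k\ge\sum_{j\notin S}\nu_j$, it puts positive mass on $S$.

Set $t_i=\delta\nu_i/w_i$, with $\delta>0$ small enough that every $t_i\le1$, and let
$$P=I+\operatorname{diag}(t)(Q-I).$$
Then $P$ is stochastic, and $w^\top P=w^\top+\delta\nu^\top(Q-I)=w^\top$. For $i\in S$ we have $(Pa)_i=(1-t_i)a_i+t_ix_i$, so $W_\lambda(Pa)>W_\lambda(a)$.

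Since $W_\lambda$ is continuous and concave on $X^n$,
$$W_\lambda(R_\varepsilon a)\ge(1-\varepsilon)\sum_{h\ge0}\varepsilon^hW_\lambda(P^ha)=W_\lambda(a)+\varepsilon\big(W_\lambda(Pa)-W_\lambda(a)\big)+O(\varepsilon^2).$$
As $R_\varepsilon a\in A$, this contradicts optimality for small $\varepsilon$. □

## 7. Proof of the Characterization

### 7.1 Sufficiency

Let $O_i$ be the set of allocations at which $i$ strictly prefers some mixture of the bundles to her own. It is open. Lemma 6.2 excludes the second alternative of Lemma 6.1, and the first alternative is Theorem 3.3(a). □

### 7.2 Necessity

**Step 1: a functional all of whose maximizers fail the test.** By Lemma 4.1, there are a linear functional $m$, a maximizer $a^0$ of $m$ over $A$, and a reshuffle $P$ with $g:=m(Pa^0)-m(a^0)>0$. Put $\ell=m+\varepsilon\,m\circ P$, where $\varepsilon>0$.

If $b$ maximizes $\ell$, then $\ell(b)\ge\ell(a^0)$ and $m(b)\le m(a^0)$. Hence $m(Pb)\ge m(Pa^0)$, and
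$$\ell(Pb)-\ell(b)\ge g+\varepsilon\,m(P^2b-Pb).$$
Fix $\varepsilon$ so small that the right side is positive throughout $A$. The compact set
$$B=\{b\in A:\ell(Pb)\le\ell(b)\}$$
then contains no maximizer of $\ell$. Fix a maximizer $a$ and a number $\gamma>0$ such that
$$\ell(b)\le\ell(a)-\gamma\qquad\text{for all }b\in B.\tag{2}$$

**Step 2: the profile.** Write $\ell(b)=\sum_iw_iu_i(b_i)$ with each $u_i$ linear. Let $D>0$ bound $|u_i(x)-u_i(y)|$ over all $i$ and all $x,y\in X$.

Choose a unit vector $\mu\in\mathbb R^n$ orthogonal to the $n-1$ vectors $q(a_i)-q(a_n)$, $i<n$. Put $p(x)=\mu\cdot q(x)$ and $\bar p=\mu\cdot\omega$. Then
$$p(a_i)=\bar p\ \text{ for all }i,\qquad \sum_iw_ip(b_i)=\bar p\ \text{ for all }b\in A.$$
Define
$$U_i=Mp+u_i,\qquad M=\max\Big\{\frac{3D}{r},\ \frac{6D^2}{r\gamma}\Big\}.$$

**Step 3: consequences of envy-freeness.** Let $b\in A$ be envy-free. By linearity, $U_i((Pb)_i)\le U_i(b_i)$ for every $i$. Multiply by $w_i$ and add. The terms in $p$ cancel because $w^\top P=w^\top$, so $b\in B$. By (2),
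$$G:=\ell(a)-\ell(b)\in[\gamma,D].$$
Envy-freeness also gives $M(p(b_j)-p(b_i))\le D$ for all $i,j$. Hence $M|p(b_i)-\bar p|\le D$ for all $i$.

**Step 4: a strict improvement.** Put $s_i=U_i(b_i)-U_i(a_i)+G$. Then $\sum_iw_is_i=0$ and $|s_i|\le3D$. Assumption 3.2 provides $e\in A$ with
$$q(e_i)=\omega+\frac{rs_i}{3D}\,\mu\qquad\text{for all }i.$$
Let $\theta=3D/(rM)\le1$ and $c=(1-\theta)a+\theta e\in A$. We have $Mp(c_i)=M\bar p+s_i$ and $u_i(c_i)\ge u_i(a_i)-\theta D$. Therefore, for every $i$,
$$U_i(c_i)\ge U_i(a_i)+s_i-\theta D=U_i(b_i)+G-\theta D\ge U_i(b_i)+\gamma/2 .$$
So $b$ is not weakly efficient. □

*Remark 7.1.* By compactness of $A$, the profiles that admit an envy-free and weakly efficient allocation form a closed set under uniform convergence. Nonexistence therefore persists on a neighborhood of the profile just constructed.

*Remark 7.2.* One tradable good is enough if it is divided independently of everything else. Take any compact convex $A'$, and adjoin one unit of a freely divisible good. The enlarged problem has an envy-free and weakly efficient allocation for every linear profile if and only if $A'$ is gradually invariant for equal sizes. Sufficiency is Theorem 3.3(a). For necessity, run Step 1 on $A'$, let $a$ split the new good equally, and let $p$ be its quantity. Steps 2–4 then apply, with $e$ transferring that good.

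# Part II. General Fairness Criteria

## 8. Intermezzo

Assumption 3.2 excludes some standard problems. One is the assignment of $n$ objects to $n$ agents, where lotteries vary in only $n-1$ directions. Another is a production economy with no goods in fixed supply. A planner may also want a criterion other than envy-freeness. The next theorem covers these cases. In exchange, its counterexamples are concave rather than linear, and they concern limit efficiency.

## 9. Claims and deadlocks

**Claims.** A **claims system** assigns to each agent $i$ and each $a\in A$ a set $C_i(a)\subseteq X$, possibly empty. I require lower hemicontinuity: for every open $V\subseteq X$, the set $\{a:C_i(a)\cap V\ne\emptyset\}$ is open in $A$.

An allocation is **fair** if $U_i(a_i)\ge U_i(x)$ for all $i$ and all $x\in C_i(a)$. The system is **compatible with efficiency** if every profile admits a fair and limit efficient allocation.

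Envy-freeness is the system $C_i(a)=\{a_1,\dots,a_n\}$. Other examples are envy along a network, mixture envy, individual rationality with respect to endowments, and any union of these.

**Definition 9.1.** A **deadlock** consists of an allocation $a\in A$, a nonempty group $S$, and, for each $i\in S$, a linear functional $\ell_i$ and a claim $x_i\in C_i(a)$, such that

1. $a$ maximizes $\sum_{i\in S}\ell_i(b_i)$ over $b\in A$;
2. $\ell_i(x_i)>\ell_i(a_i)$ for every $i\in S$.

**Definition 9.2.** The system has the **exchange property** if, for every $a\in A$, every nonempty $S$ and all claims $x_i\in C_i(a)$, $i\in S$, there are $b\in A$ and a nonzero $t\in[0,1]^S$ with
$$b_i=a_i+t_i(x_i-a_i)\qquad\text{for all }i\in S.$$

Let $A_S$ be the projection of $A$ on the coordinates in $S$. Call $A$ **regular** if each projection $A\to A_S$ is an open map. Polytopes are regular, because the fibers of a linear map on a polytope vary Lipschitz continuously over its image [Hoffman, 1952].

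**Theorem 9.3.** *On a regular feasible set, a claims system is compatible with efficiency if and only if it has no deadlock. On a polytope, these conditions are also equivalent to each of the following:*

1. *the exchange property holds;*
2. *every piecewise linear profile admits a fair and Pareto efficient allocation.*

The proof is in Appendix A. The main difficulty is that a deadlock describes one unfair allocation, whereas nonexistence concerns the whole efficient set. I take a deadlock with as few members as possible, cap each member's gains, and add a mild penalty for moving away from it. Minimality forces every efficient allocation of the new profile to stay near the deadlock, where some claim remains unmet.

# Part III. Applications

## 10. Three classifications

Throughout this section, compatibility refers to all continuous concave profiles, including satiated ones.

### 10.1 Unequal technologies

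Let $X\subset\mathbb R^d$ be a polytope with an interior point $x^\circ$. Bundle $a_i$ uses the resource vector $L_ia_i\in\mathbb R^m$. Assume that $L=\sum_iL_i$ has rank $m\ge1$, and let
$$A=\Big\{a\in X^n:\sum_iL_ia_i\le Lx^\circ\Big\}.$$

**Proposition 10.1.** *Envy-freeness is compatible with efficiency if and only if there are positive sizes $w$ with $L_i=w_iL$ for all $i$.*

*Proof.* If $L_i=w_iL$, every reshuffle preserves $A$, and Theorem 3.3(a) applies.

Conversely, assume compatibility. Fix a nonzero row vector $\mu\ge0$, and put $\ell_i=\mu L_i$ and $S=\{i:\ell_i\ne0\}$. This set is nonempty because $\mu L\ne0$.

Take $k\in S$, and suppose some $\ell_j$ is not a positive multiple of $\ell_k$. Choose $v_j$ with $\ell_k(v_j)>0$ and, if $j\in S$, with $\ell_j(v_j)<0$. For $i\in S\setminus\{j,k\}$, choose $v_i$ with $\ell_i(v_i)<0$. Set the remaining $v_i$, including $v_k$, to zero.

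Solve $Lu=-\sum_iL_iv_i$, and let $a_i=x^\circ+\delta(v_i+u)$. For small $\delta>0$, the allocation $a$ is feasible and exhausts every resource, so it maximizes $\sum_{i\in S}\ell_i$. Under these functionals, $k$ prefers $a_j$, and every other member of $S$ prefers $a_k$. This is a deadlock, contrary to Theorem 9.3.

Thus each $\mu L_i$ is a positive multiple of $\mu L$. Taking coordinate vectors for $\mu$ shows that row $h$ of $L_i$ is a positive multiple $w_{ih}$ of row $h$ of $L$. Taking $\mu=(1,\dots,1)$ and using the independence of the rows shows that $w_{ih}$ does not depend on $h$. □

In the model of Pazner and Schmeidler [1974], a bundle consists of leisure and consumption, and $L_i=(\text{skill}_i,1)$. Any difference in skills therefore destroys compatibility.

### 10.2 The strongest form of envy-freeness

Consider the exchange economy with endowment $\Omega\gg0$, consumption set $X=[0,\Omega]\subset\mathbb R^d$, and $A=\{a\in X^n:\sum_ia_i=\Omega\}$.

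**Proposition 10.2.** *Suppose $C_i(a)\supseteq\{a_1,\dots,a_n\}$ for all $i$ and $a$. The system is compatible with efficiency if and only if*
$$C_i(a)\subseteq a_i+\operatorname{cone}\{a_j-a_i:j\in N\}\qquad\text{for all }i\text{ and }a.$$
*In that case, every mixture envy-free allocation is fair.*

*Proof.* Suppose the inclusion holds. If $i$ strictly prefers a claim $x$, then by concavity she strictly prefers $a_i+\delta(x-a_i)$, which is a mixture of the bundles for small $\delta>0$. So mixture envy-free allocations are fair, and Theorem 3.3(a) gives compatibility.

Suppose the inclusion fails for some $x\in C_i(a)$. Separation gives a linear $\ell$ with $\ell(x)>\ell(a_i)\ge\ell(a_j)$ for all $j$. Perturbing equal division gives $e\in A$ with $\ell(e_i)>\ell(e_j)$ for all $j\ne i$.

Let $b=(1-\delta)a+\delta e$. Under $\ell$, every $j\ne i$ prefers $b_i$ to $b_j$. For small $\delta>0$, lower hemicontinuity gives $i$ a claim at $b$ that she prefers to $b_i$. Since $\sum_j\ell(b_j)$ is constant on $A$, this is a deadlock. □

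Thus mixture envy-freeness is the strongest claims-based strengthening of envy-freeness that can be guaranteed on this domain.

### 10.3 Assignment with forbidden matchings

Let $Z$ be a nonempty set of perfect matchings between $n$ agents and $n$ objects, and let $A$ be the convex hull of their matrices. Piecewise linear utilities are here maxmin expected utilities with finitely many indices.

**Proposition 10.3.** *Every such profile admits an envy-free and Pareto efficient lottery if and only if $Z$ contains all matchings.*

*Proof.* Sufficiency follows from Theorem 3.3(a) and Remark 3.4. For necessity, fix $z\in Z$ and agents $i\ne j$. Let $i$ claim $z_j$, and let everyone else claim $z_i$. By the exchange property with $S=N$, some matching $z'\in Z$ other than $z$ gives each agent either her old object or the one she claims.

Nobody claims $z_k$ for $k\ne i,j$, so agent $k$ keeps it. Hence $z'$ exchanges the objects of $i$ and $j$. Such exchanges generate all matchings. □

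## 11. Conclusion

When enough goods can be traded, envy-freeness and weak efficiency can be guaranteed together exactly when no reshuffle violates a binding constraint. On polytopes, the exchange property settles the corresponding question for every claims system and limit efficiency. I have not characterized existence for strictly increasing preferences, or for feasible sets that are neither regular nor covered by Assumption 3.2.

## A. Appendix A: Proof of Theorem 9.3

A *polyhedral seminorm* is a maximum of finitely many absolute values of linear functionals. The weak and original topologies agree on the compact set $X$, so these seminorms give a neighborhood base at each point of $X$.

I also use the fact that a continuous concave function on $X$ is the infimum of the affine functions on $E$ that majorize it [Alfsen, 1971, Chapter I]. By compactness, it can be approximated uniformly from above by piecewise linear concave functions.

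### A.1 No deadlock implies compatibility

Suppose a profile has no fair and limit efficient allocation. I construct a deadlock.

By lower hemicontinuity, the allocations at which $i$ strictly prefers some claim form an open set. Lemma 6.1 therefore gives $\lambda$, with support $S$, and a maximizer $a$ of $W_\lambda$ at which every $i\in S$ strictly prefers a claim. Put $V_i=\lambda_iU_i$. There are $\gamma>0$ and an open neighborhood $O$ of $a$ in $A$ such that, at every $b\in O$, each $i\in S$ has a claim $x_i$ with
$$V_i(x_i)>V_i(b_i)+2\gamma.\tag{3}$$

By regularity, there are polyhedral seminorms such that any $b\in A$ with $\sum_{i\in S}\|b_i-a_i\|_i\le1$ agrees on $S$ with a point of $O$. Choose $\kappa>0$ with $\kappa\|x-a_i\|_i\le\gamma$ for all $x\in X$ and $i\in S$. Choose piecewise linear concave $\widetilde V_i$ with
$$V_i\le\widetilde V_i\le V_i+\min\{\gamma,\kappa/n\}\quad\text{on }X.$$
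Set $F_i(x)=\widetilde V_i(x)-\kappa\|x-a_i\|_i$. Then $|F_i-V_i|\le\gamma$ on $X$.

Let $b$ maximize $\sum_{i\in S}F_i(b_i)$ over $A$. Comparing $b$ with $a$, and using the optimality of $a$, gives
$$\sum_{S}V_i(a_i)\le\sum_SF_i(b_i)\le\sum_SV_i(a_i)+\kappa-\kappa\sum_S\|b_i-a_i\|_i .$$
Thus $\sum_S\|b_i-a_i\|_i\le1$. After changing the coordinates outside $S$, we may take $b\in O$. By (3), each $i\in S$ has a claim $x_i$ at $b$ with $F_i(x_i)>F_i(b_i)$.

Each $F_i$ is a minimum of finitely many affine functions. The minimax theorem provides convex combinations $\phi_i\ge F_i$ of these functions with
$$\max_{c\in A}\sum_S\phi_i(c_i)=\sum_SF_i(b_i).$$
Hence $\phi_i(b_i)=F_i(b_i)$, the allocation $b$ maximizes $\sum_S\phi_i$, and $\phi_i(x_i)>\phi_i(b_i)$. The linear parts of the $\phi_i$ form a deadlock. □

### A.2 A deadlock implies incompatibility

Take a deadlock $(a,S,(\ell_i),(x_i))$ with $|S|$ smallest. Define
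$$f_i(x)=\ell_i(x-a_i),\qquad K=\{(f_i(b_i))_{i\in S}:b\in A\}.$$
The set $K$ is convex and contains $0$, and $\sum_iv_i\le0$ for all $v\in K$.

**Step 1: all members but one can gain.** For each $k\in S$, some $v^k\in K$ has $v^k_i>0$ for all $i\in S\setminus\{k\}$. If $S=\{k\}$, take $v^k=0$. Otherwise, suppose there is no such point. Separation from the open positive orthant gives nonzero weights $\mu_i\ge0$, $i\in S\setminus\{k\}$, with $\sum_i\mu_iv_i\le0$ on $K$. The functionals $\mu_i\ell_i$ with $\mu_i>0$ then form a smaller deadlock, a contradiction.

**Step 2: the profile.** Choose $0<\gamma<\min_{i\in S}f_i(x_i)$. There are polyhedral seminorms $\|\cdot\|_j$, $j\in N$, with the following properties for every $b\in A$.

- **(i)** If $\|b_j-a_j\|_j\le2$ for all $j\in N$, then each $i\in S$ has a claim $x\in C_i(b)$ with $f_i(x)>\gamma$.
- **(ii)** If $\|b_i-a_i\|_i\le2$ for all $i\in S$, then some $b'\in A$ agrees with $b$ on $S$ and has $\|b'_j-a_j\|_j\le1$ for all $j\notin S$.

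Lower hemicontinuity gives (i). By regularity, enlarging the seminorms of the members of $S$ gives (ii), and this preserves (i).

Define penalties $h_j(x)=\max\{\|x-a_j\|_j-1,0\}$. Choose $\kappa>0$ with $\kappa h_j\le1/2$ on $X$ for all $j$. For $0<\eta\le\gamma$, consider the piecewise linear profile
$$U_i=\min\{f_i/\eta,\,1\}-\kappa h_i\quad(i\in S),\qquad U_j=-h_j\quad(j\notin S).$$

Choose $\theta\in(0,1]$ so that all penalties vanish on $a+\theta(A-a)$. Let $K^*=\bigcup_{t>0}tK$, a convex cone. For fixed $u\in K^*$ and all small $\eta$, we have $\eta u\in\theta K$. Consequently:

- **(iii)** For each $u\in K^*$ and all small $\eta$, some feasible allocation gives utility $\min\{u_i,1\}$ to each $i\in S$, and the maximal utility $0$ to each $j\notin S$.

**Step 3: efficient allocations stay near the deadlock.** I claim that, for small $\eta$, every Pareto efficient $b$ has $\|b_k-a_k\|_k\le2$ for all $k\in S$.

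Otherwise there are a sequence $\eta\to0$, Pareto efficient allocations $b^\eta$, and a fixed $k\in S$ with $h_k(b_k^\eta)>1$. Put $y_i^\eta=\min\{f_i(b_i^\eta)/\eta,1\}$ for $i\in S$. Then
$$U_i(b_i^\eta)\le y_i^\eta\le1,\qquad U_k(b_k^\eta)<y_k^\eta-\kappa.\tag{4}$$
After passing to a subsequence, one of two cases holds.

*Some coordinate $y_m^\eta$ tends to $-\infty$.* Let $u$ be a positive multiple of $v^m$ with $u_i\ge1$ for all $i\ne m$. By (4), the allocation in (iii) Pareto dominates $b^\eta$ for small $\eta$.

*The vectors $y^\eta$ converge to some $y$.* Each $y^\eta$ belongs to the convex cone $K^*-\mathbb R^S_+$. Hence $y+\delta v^k$ belongs to its closure for every $\delta>0$. For small $\delta$, the point $u=y+\delta v^k$ satisfies
$$u_i>y_i\quad(i\ne k),\qquad u_k>y_k-\kappa .$$
The inequalities are strict, so some point of $K^*-\mathbb R^S_+$ satisfies them, and hence so does some $u\in K^*$. For small $\eta$, they remain true with $y^\eta$ in place of $y$. By (4), the allocation in (iii) again Pareto dominates $b^\eta$.

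Both cases contradict efficiency, which proves the claim.

**Step 4: some claim is unmet.** Fix $\eta$ as in Step 3, and let $b$ be Pareto efficient. By (ii), every $j\notin S$ has zero penalty, since otherwise $b'$ would dominate $b$. Thus $\|b_j-a_j\|_j\le2$ for all $j\in N$. This is a closed condition, so it holds at every limit efficient $b$.

At such an allocation, some $i\in S$ has $f_i(b_i)\le0$, and hence $U_i(b_i)\le0$. By (i), she has a claim $x$ with $f_i(x)>\gamma\ge\eta$, and hence $U_i(x)\ge1/2$. No limit efficient allocation is fair. □

### A.3 Polytopes

The exchange property excludes deadlocks. Applied to a deadlock, it would raise $\sum_S\ell_i$ by $\sum_St_i\ell_i(x_i-a_i)>0$.

Conversely, suppose the property fails at $(a,S,(x_i))$. The cone generated by $A_S-a_S$ is finitely generated, and therefore closed. It is disjoint from the compact convex set
$$\Big\{\big(t_i(x_i-a_i)\big)_{i\in S}:\ t\ge0,\ \sum_{i\in S}t_i=1\Big\},$$
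because a small multiple of a common point would provide the required exchange. Strict separation gives $(\ell_i)_{i\in S}$ that is nonpositive on the cone and positive on this set. Taking coordinate vectors for $t$ shows that it is a deadlock.

Finally, compatibility implies statement 2 of the theorem by Remark 3.4. Statement 2 excludes deadlocks, because the profile constructed in A.2 is piecewise linear. □
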